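\documentclass[12pt,fleqn,leqno]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\calo}{\mathcal O}
\newcommand{\caln}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{The query complexity of transpose-free column selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many forward products $x\mapsto Ax$ a randomized, adaptive algorithm needs in order to select $k$ good columns of an $m\times n$ matrix when $A^\top$ is unavailable. We assume exact arithmetic, $\rank(A)\ge k$, and $k\le n/4$. Halikias, Hochstenbach, and Townsend showed that, apart from exceptional cases, neither a spanning set of columns nor a local maximum volume subset is identifiable from fewer than $n$ products. We show that the two problems have very different query complexities. If $\rank(A)=k$, then exactly $k+1$ products are necessary and sufficient to find spanning columns, and for any rank, $\calo(k\log^2 n)$ products reach the optimal column subset selection factor $\sqrt{k+1}$ to any fixed relative accuracy. In contrast, finding a $\gamma$-local maximum volume subset requires $\Omega(k+n/\gamma^2)$ products, which we match up to logarithmic factors. Finally, for $\alpha$ larger than an absolute constant, finding a subset whose volume is within $\alpha^k$ of the global maximum takes $k+n/(\sqrt k\,\alpha^2)$ products, up to logarithmic factors in both directions.
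\end{abstract}

\section{Introduction}\label{sec:intro}
Choosing a few representative columns of a matrix is the main step in interpolative decompositions and rank-revealing factorizations. The usual methods compare the norms of all columns after a projection, or start from an approximation of the row space. Both kinds of information are cheap when products with $A^\top$ are available. A \emph{transpose-free} (TF) algorithm sees only forward matrix-vector products (matvecs). Each matvec returns one linear combination of the columns, and $n$ of them reveal the matrix. When can good columns be found with far fewer?

Halikias, Hochstenbach, and Townsend~\cite{HHT} approach this question through identifiability. They prove that, outside of two exceptional cases, a spanning set of columns of a rank-$k$ matrix fails to span some other rank-$k$ matrix with the same $n-1$ responses~\cite[Prop.~5.2]{HHT}. For matrices of rank greater than $k$, they prove the analogous statement for $\gamma$-local maximum volume (maxvol) subsets, however large $\gamma$ is~\cite[Prop.~6.1]{HHT}. Their adversarial matrices depend on the queries. As they point out, a randomized algorithm may escape such an adversary, so these results leave the query complexity open.

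We determine how far the two propositions can be strengthened to lower bounds for randomized algorithms. For spanning columns, the number $n$ must be replaced by exactly $k+1$. For local maxvol, a bound of order $n$ holds for every fixed $\gamma$, and it decays like $\gamma^{-2}$. We also treat the global maxvol problem, where a third rate appears and the cost can decrease as more columns are requested.

Section~\ref{sec:review} discusses earlier work, and Section~\ref{sec:model} fixes the model and develops the common tools. Sections~\ref{sec:css}, \ref{sec:local}, and~\ref{sec:global} treat column subset selection, local maxvol, and global maxvol. Open problems are collected in Section~\ref{sec:conclusions}.

\medskip\noindent
{\bf Notation:} Throughout, $A\in\R^{m\times n}$, $1\le k\le n/4$, and $\rank(A)\ge k$. For a matrix $M$, we write $M_j$ for its $j$th column and $M_S$ for the columns indexed by $S$. The columns of $A$ are written $a_j$, and $[A]_k$ is its best rank-$k$ approximation. The orthogonal projector onto $\col(A_S)^\perp$ is $\Pi_S$. We set $\vol(A_S)=\det(A_S^\top A_S)^{1/2}$ and $\vol_*(A)=\max_{|S|=k}\vol(A_S)$. The Euclidean and spectral norms are $\|\cdot\|$. A Gaussian vector or matrix has independent $\caln(0,1)$ entries. The letter $C$ denotes absolute constants, and
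\[
\beta=1+k^{-1}\log n .
\]

\subsection{Main contributions}
All bounds concern randomized, adaptive algorithms in exact arithmetic that succeed with probability at least $\frac23$. They are summarized in Table~\ref{tab:summary}.
\begin{enumerate}[leftmargin=*]
\item \textbf{Column subset selection is cheap without the transpose.} Finding spanning columns of a rank-$k$ matrix has TF query complexity exactly $k+1$ (Theorem~\ref{thm:span}). For general $A$, volume sampling to any fixed accuracy in total variation takes $\calo(k\log^2n)$ matvecs (Theorem~\ref{thm:vs}). This gives columns with the optimal worst-case Frobenius error, up to a factor $1+\eps$ (Corollary~\ref{cor:css}).

\item \textbf{Local maxvol is expensive.} Finding a $\gamma$-local maxvol subset of positive volume requires $\Omega(k+n/\gamma^2)$ matvecs (Theorem~\ref{thm:local-lower}). There is no logarithmic loss, so for fixed $\gamma$ reading every column is optimal up to a constant. The proof rests on a Fisher information inequality for adaptive measurements of bounded noise. Theorem~\ref{thm:local-upper} matches the bound up to logarithmic factors for all $k$ and $\gamma$.

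\item \textbf{Global maxvol gains a factor $\sqrt k$, and no more.} For $\alpha$ above an absolute constant $\alpha_0$, finding $S$ with $\vol(A_S)\ge\alpha^{-k}\vol_*(A)$ has complexity $k+n/(\sqrt k\,\alpha^2)$ up to powers of $\log n$ (Theorems~\ref{thm:global-lower} and~\ref{thm:global-upper}). For fixed $\alpha$, this expression is smallest when $k$ is of order $n^{2/3}$.
\end{enumerate}

\begin{table}[htbp]
\centering\footnotesize
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{lll}
\hline
Problem & Matvecs needed & Matvecs sufficient\\
\hline
Spanning columns, $\rank(A)=k$ & $k+1$ & $k+1$\\
Frobenius factor $\sqrt{(1+\eps)(k+1)}$, $\eps$ fixed & $k+1$ & $\calo(k\log^2n)$\\
$\gamma$-local maxvol, $\gamma\ge1$ & $\Omega\big(k+\frac{n}{\gamma^2}\big)$ & $\calo\big(k\log^2n+\frac{n\log n}{\gamma^2}\big)$\\
Global maxvol within $\alpha^k$, $\alpha\ge\alpha_0$ & $\Omega\big(k+\frac{n}{\beta\sqrt k\,\alpha^2\log^2(2\alpha\beta)}\big)$ & $\calo\big(k\log^2n+\frac{\beta\, n\log^2 n}{\sqrt k\,\alpha^2}\big)$\\[1mm]
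\hline
\end{tabular}
\caption{Randomized TF query complexity for $k\le n/4$. Note that $\beta\le2$ when $k\ge\log n$.}
\label{tab:summary}
\end{table}

\section{A brief review of column selection with limited access}\label{sec:review}

\subsection{Volume-based selection}
Volume sampling draws $S$ with probability proportional to $\vol(A_S)^2$. Its expected squared Frobenius error is at most $k+1$ times that of $[A]_k$, and no selection rule has a better worst-case factor~\cite{DRVW}. Local search for large volume underlies strong rank-revealing QR~\cite{GE}, and near-local maximality is closely tied to the rank-revealing property itself~\cite{DGTY}. Nikolov~\cite{Nik} approximates the global maximum within $e^{k/2+o(k)}$ by rounding a convex relaxation. These methods read the entries of $A$. The method of~\cite{CK} instead takes an approximate row space as input, which forward matvecs do not supply cheaply; see~\cite[Sec.~5]{HHT}.

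\subsection{Sketching and streaming}
The closest earlier algorithms are those of Mahabadi, Razenshteyn, Woodruff, and Zhou~\cite{MRWZ}. Their streaming algorithms store linear combinations of the input vectors, and so can be read as nonadaptive TF methods that return perturbed columns. They obtain squared Frobenius factor $16(k+1)!$ in space polynomial in $m$, $k$, and $\log n$. For global maxvol, they obtain the factor $\alpha^kk!$ in the space of about $nk^2/\alpha^2$ vectors, and they prove that the factor $\alpha^k$ requires $\Omega(n/(kp\alpha^2))$ bits in $p$ passes. In the adaptive query model, we remove both factorials and determine the power of $k$. We make no claim about one-pass algorithms. For spanning columns, the compression scheme of~\cite{CKL} can be read as using $\calo(k)$ combinations of columns in each of $\calo(\log n)$ rounds.

\subsection{Finding a large entry}
When $m=k=1$, maxvol asks for an entry of a vector within a factor $\gamma$ of the largest. The rate $n/\gamma^2$ is familiar from the communication complexity of estimating the $\ell_\infty$ norm~\cite{BJKS}. Bounds on bits do not directly limit algorithms that receive exact real numbers. Lower bounds for adaptive real measurements, such as~\cite{ACD,PW}, hide a spike in Gaussian noise. To dominate $n$ Gaussian entries by a factor $\gamma$, a spike needs height about $\gamma\sqrt{\log n}$, so this construction leads to $n/(\gamma^2\log n)$. We use bounded noise to reach order $n$.

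\section{Query model and basic tools}\label{sec:model}
We use the model of~\cite{HHT}. An algorithm makes at most $q$ queries $x_1,\dots,x_q$ and outputs a set of $k$ indices. Each query, and the output, is a measurable function of a random seed and the earlier responses. We write $x_{sj}$ for the $j$th entry of $x_s$. In lower bounds, we may assume that there are exactly $q\le n$ queries and that they are orthonormal. Our hard matrices are $k\times n$ of rank $k$, and appending zero rows covers every $m\ge k$.

\subsection{Adaptive queries}
Part (a) of the next lemma is standard. Part (b) lets us work with densities that are not rotationally invariant.

\begin{lemma}\label{lem:adaptive}
\begin{enumerate}[label={\rm(\alph*)},leftmargin=*]
\item Let $G$ be Gaussian and let $\omega$ be independent of $G$. Suppose that $x_1,\dots,x_q$ are orthonormal and that $x_s$ is a function of $\omega,Gx_1,\dots,Gx_{s-1}$. Then $Gx_1,\dots,Gx_q$ are independent Gaussian vectors, independent of $\omega$.
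\item Let a deterministic algorithm make orthonormal queries to $b\in\R^N$, with responses $b^\top x_1,b^\top x_2,\dots$. Let $v(b)$ be a function of the first $s$ responses that is orthogonal to $x_1,\dots,x_s$. Then $b\mapsto b+v(b)$ preserves these responses and preserves Lebesgue measure.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), induction and rotational invariance show that, given $\omega$ and the first $s-1$ responses, the restriction of $G$ to $\{x_1,\dots,x_{s-1}\}^\perp$ is still Gaussian.

For (b), complete $x_1,\dots,x_s$ to an orthonormal basis by Gram--Schmidt, and let $\Psi(b)$ be the coordinates of $b$ in this basis. The basis can be rebuilt from the coordinates one vector at a time, so $\Psi$ is a bijection of $\R^N$. It preserves norms, and by (a) it preserves Gaussian measure. Since the Gaussian density is a positive function of the norm, $\Psi$ preserves Lebesgue measure. In these coordinates, $b\mapsto b+v(b)$ fixes the first $s$ entries and translates the others by a function of the first $s$. Fubini's theorem finishes the proof.
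\end{proof}

\subsection{Gaussian estimates}
For a fixed matrix $M$, a Gaussian vector $g$, and $u>0$, we have~\cite[Lem.~1]{LM}
\begin{equation}\label{eq:LM}
\PP\Big\{\big|\,\|Mg\|^2-\|M\|_F^2\,\big|>2\|M^\top M\|_F\sqrt u+2\|M\|^2u\Big\}\le2e^{-u}.
\end{equation}
Let $G$ be Gaussian with $r$ columns, and let $0<\eps,\delta<1$. Each of the following holds with probability at least $1-\delta$:
\begin{align}
&\big|\,r^{-1}\|MG\|_F^2-\|M\|_F^2\,\big|\le\eps\|M\|_F^2, &&\text{if } r\ge C\eps^{-2}\log\tfrac2\delta,\label{eq:hutch}\\
&\tfrac12MM^\top\preceq r^{-1}MGG^\top M^\top\preceq2MM^\top, &&\text{if } r\ge C\big(\rank(M)+\log\tfrac2\delta\big).\label{eq:cov}
\end{align}
The first is~\eqref{eq:LM} for $I_r\otimes M$, and the second follows from~\cite[Thm.~4.6.1]{Ver}.

\begin{lemma}\label{lem:det}
There are absolute constants $0<c_0<C_0$ such that a $k\times k$ Gaussian matrix $H$ satisfies
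\[
\PP\{\det(H)^2>(C_0\beta k)^k\}\le0.01\,n^{-k},\qquad \PP\{\det(H)^2<(c_0k)^k\}\le0.01 .
\]
\end{lemma}
\begin{proof}
The first bound follows from $\det(H)^2\le(\|H\|_F^2/k)^k$ and~\eqref{eq:LM} with $M=I_{k^2}$ and $u=k\log n+6$. For the second, $\det(H)^2$ is a product of independent variables $\chi^2_1,\dots,\chi^2_k$, and $\E(\chi_\ell^2)^{-1/4}\le C\ell^{-1/4}$. Markov's inequality bounds the probability by $(c_0k)^{k/4}C^k(k!)^{-1/4}\le(C^4ec_0)^{k/4}$, which is at most $0.01$ for small $c_0$.
\end{proof}

\subsection{Drawing a column}
Call $M$ \emph{accessible} if it has at most $n$ columns and $M=LAR$ for known matrices $L$ and $R$. A product with $M$ then costs one forward matvec. The next lemma is a substitute for sampling by squared column norms.

\begin{lemma}\label{lem:draw}
Let $M\ne0$ be accessible and put $\pi_j=\|M_j\|^2/\|M\|_F^2$. With $\calo(\log n)$ matvecs one can draw the index of a nonzero column in either of two ways.
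\begin{enumerate}[label={\rm(\alph*)},leftmargin=*]
\item Each $j$ is drawn with probability at least $\pi_j/3$.
\item Given a nonzero column $M_i$, each $j$ is drawn with a probability $K_{ij}$ that satisfies $K_{ij}\ge\pi_j/15$ and $\pi_iK_{ij}=\pi_jK_{ji}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $z$ with $M^\top z\ne0$. If $g,g'$ are independent Gaussian vectors supported on an index set $I$, then $(z^\top Mg)^2+(z^\top Mg')^2$ is exponentially distributed with mean $2\|M_I^\top z\|^2$. Of two independent exponential variables, each is the larger with probability proportional to its mean. Split the current index set in half, form this statistic for both halves, and keep the half with the larger value. After at most $4\lceil\log_2n\rceil$ matvecs, we arrive at $j$ with probability exactly $(z^\top M_j)^2/\|M^\top z\|^2$.

For nonzero columns, put $\zeta_j=(z^\top M_j)^2/\|M_j\|^2$ and $Q=\sum_\ell\pi_\ell\zeta_\ell$, so that this probability is $\pi_j\zeta_j/Q$. Expectations below are over Gaussian $z$, for which $\E\zeta_j=1$, $\E\zeta_j^2=3$, $\E\zeta_j^3=15$, and $\E\zeta_i\zeta_j\ge1$. For (a), take $z$ Gaussian. For (b), draw $z$ with density $\zeta_i$ relative to the Gaussian law, which gives $K_{ij}=\pi_j\E[\zeta_i\zeta_j/Q]$ and hence the symmetry. The Cauchy--Schwarz and H\"older inequalities give
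\[
\E\frac{\zeta_j}{Q}\ge\frac{(\E\zeta_j)^2}{\E[\zeta_jQ]}\ge\frac13,\qquad
\E\frac{\zeta_i\zeta_j}{Q}\ge\frac{(\E\zeta_i\zeta_j)^2}{\E[\zeta_i\zeta_jQ]}\ge\frac1{15}. \qedhere
\]
\end{proof}

Our algorithms start from the following crude approximation.

\begin{lemma}\label{lem:start}
For $0<\delta<1$, one can use $\calo(k\log n\log(n/\delta))$ matvecs to find a set $S$ of size $k$, and the columns $A_S$, such that $\vol(A_S)^2\ge(2n)^{-k}\vol_*(A)^2$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Start with $S=\emptyset$. At step $\ell=1,\dots,k$, make $\calo(\log(n/\delta))$ draws of type (a) from $M=\Pi_SA$, read these columns, and add the one with the largest $\|M_j\|$. The indices with $\pi_j\ge1/(2n)$ carry at least half of the mass of $\pi$, so each draw finds one with probability at least $\frac16$. With probability $1-\delta$, every step adds such an index. Since $I-\Pi_S$ has rank $\ell-1$, we have $\|M\|_F\ge\sigma_\ell(A)$. Therefore $\vol(A_S)^2\ge(2n)^{-k}\prod_{\ell\le k}\sigma_\ell(A)^2$, and the product is at least $\vol_*(A)^2$ by interlacing.
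\end{proof}

\section{Column subset selection}\label{sec:css}
Forming a near-optimal low-rank approximation can require $n$ forward matvecs~\cite[Thm.~5.1]{HHT}. We show here that choosing the columns on which to build it is much cheaper.

\subsection{Spanning columns}
The upper bound in the next theorem combines Prony's method with the isolation argument of Mulmuley, Vazirani, and Vazirani~\cite{MVV}.

\begin{theorem}\label{thm:span}
Consider the problem of finding $S$ with $|S|=k$ and $\col(A_S)=\col(A)$, given that $\rank(A)=k$. For every $\delta\in(0,1)$, there is an algorithm that makes $k+1$ nonadaptive forward queries and succeeds with probability at least $1-\delta$. Every randomized, adaptive algorithm with $k$ forward queries has worst-case success probability at most $2k/n\le\frac12$.
\end{theorem}
\begin{proof}
{\bf Upper bound.} Put $D=\log(4n^{2k})$ and $\Lambda=2nD/\delta$. Let $u_1,\dots,u_n$ be independent and uniform on $[0,1]$, and query the columns of the matrix
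\[
X\in\R^{n\times(k+1)},\qquad X_{j\ell}=e^{\Lambda u_j}j^{\ell},\quad 1\le j\le n,\ \ 0\le\ell\le k .
\]
Write $A=QW$, where $Q\in\R^{m\times k}$ has full column rank, and let $p_S(t)=\prod_{j\in S}(t-j)$. The Cauchy--Binet and Vandermonde formulas give
\[
p(t):=\det\begin{bmatrix}WX\\ 1\ \ t\ \cdots\ t^k\end{bmatrix}=\sum_{|S|=k}c_S\,p_S(t),\qquad
c_S=\det(W_S)\prod_{\substack{i,j\in S\\ i<j}}(j-i)\prod_{j\in S}e^{\Lambda u_j}.
\]
Thus $c_S\neq0$ exactly when $S$ spans. If $p\ne0$, then $WX$ has rank $k$, and the coefficient vector of $p$ spans the null space of $AX$. In that case the responses determine the monic multiple $\widetilde p$ of $p$.

Let $\Delta_j=\max_{S\ni j}\log|c_S|-\max_{S\not\ni j}\log|c_S|$. Given the other $u_i$, this is either infinite or equal to $\Lambda u_j$ plus a constant. Hence $\PP\{|\Delta_j|<D\}\le\delta/n$, and with probability at least $1-\delta$ we have $|\Delta_j|\ge D$ for all $j$. Let $S_*$ maximize $|c_S|$. Every other $S$ omits some $j\in S_*$, so $|c_S|\le e^{-D}|c_{S_*}|$ and
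\[
\textstyle\sum_{S\ne S_*}|c_S/c_{S_*}|\le\frac14n^{-k}.
\]
On $\{1,\dots,n\}$, each $p_S$ takes integer values of modulus at most $n^k$. Consequently $p/c_{S_*}$ differs from $p_{S_*}$ there by at most $\frac14$, and its coefficient of $t^k$ lies in $[\frac34,\frac54]$. It follows that $|\widetilde p(j)|\le\frac13$ for $j\in S_*$ and $|\widetilde p(j)|\ge\frac35$ for $j\notin S_*$. The algorithm outputs $\{j:|\widetilde p(j)|<\frac12\}=S_*$.

{\bf Lower bound.} Fix an algorithm with seed $\omega$ and $k$ orthonormal queries. For $R>0$, let
\[
A=\begin{bmatrix}G\\ h^\top G+\sigma e_J^\top\end{bmatrix}.
\]
Here $G\in\R^{(k-1)\times n}$ and $h\in\R^{k-1}$ are Gaussian, $J$ is uniform on $\{1,\dots,n\}$, and $\sigma$ has a uniform sign with $\log|\sigma|$ uniform on $[-2R,-R]$. All are independent. Almost surely $A$ has rank $k$. The columns other than $a_J$ lie in a hyperplane, so every spanning set contains $J$.

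The response to $x_s$ consists of $g_s=Gx_s$ and $z_s=h^\top g_s+\sigma x_{sJ}$. By Lemma~\ref{lem:adaptive}(a), $g=(g_1,\dots,g_k)$ is Gaussian and independent of $(\omega,h,\sigma,J)$. Write $g_k=\sum_{s<k}c_sg_s$ and put $v=x_k-\sum_{s<k}c_sx_s$. Then
\[
z_k=\textstyle\sum_{s<k}c_sz_s+\sigma v_J .
\]
With $z=(z_1,\dots,z_{k-1})$ and $\theta=(\omega,g,z)$, the vector $v$ is a function of $\theta$, and the output is a function $S(\theta,\sigma v_J)$.

Let $\varphi_g$ be the nondegenerate normal density of $(h^\top g_s)_{s<k}$ given $g$. Since $x_{sJ}$ depends on $z$ only through $z_1,\dots,z_{s-1}$, a triangular change of variables shows that the density of $z$ given $(\omega,g,\sigma,J)$ is $\varphi_g(z-\sigma(x_{sJ})_{s<k})$. Its $L^1$ distance from $\varphi_g$ is at most
\[
\min\Big\{2,\ \int\sup_{\|d\|_\infty\le e^{-R}}|\varphi_g(z-d)-\varphi_g(z)|\,dz\Big\},
\]
which tends to zero as $R\to\infty$. By dominated convergence, at a cost of $o(1)$ in probability we may suppose that $\theta$ is independent of $(\sigma,J)$ and has a law that does not depend on $R$.

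For fixed $\theta$ and $J$ with $v_J\ne0$, the total variation distance between $\sigma v_J$ and $\sigma$ is at most $\big|\log|v_J|\big|/R$. At a further cost of $o(1)$, the output is therefore one of the two sets $S(\theta,\sigma)$ and $S(\theta,0)$. This pair is independent of $J$, so the average success probability is at most $2k/n+o(1)$. Letting $R\to\infty$ proves the claim.
\end{proof}

The queries in the upper bound have an enormous dynamic range, and we do not propose them as a numerical method. The lower bound of $k+1$ applies to every problem in Table~\ref{tab:summary}, because on a rank-$k$ matrix each of them calls for a spanning set.

\subsection{Volume sampling}
Let $\mu(S)\propto\vol(A_S)^2$ on sets of size $k$. The \emph{down-up walk} $W$ on the support of $\mu$ deletes a uniform $i\in S$ and then adds $j$ with probability proportional to $\|\Pi_{S\setminus\{i\}}a_j\|^2$. The distribution $\mu$ is strongly Rayleigh~\cite{AOR}, and hence strongly log-concave. By the entropy contraction theorem of Cryan, Guo, and Mousa~\cite[Lem.~11]{CGM} and the data processing inequality, every distribution $\nu$ on the support of $\mu$ satisfies
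\begin{equation}\label{eq:CGM}
\KL(\nu W\,\|\,\mu)\le(1-k^{-1})\KL(\nu\,\|\,\mu).
\end{equation}

\begin{theorem}\label{thm:vs}
For $0<\delta<1$, a TF algorithm with $\calo(k\log n\log(n/\delta))$ matvecs samples from a distribution within total variation distance $\delta$ of $\mu$.
\end{theorem}
\begin{proof}
Start from Lemma~\ref{lem:start} with failure probability $\delta/2$, and condition on a successful starting set $S_0$. Then $\mu(S_0)\ge(2n^2)^{-k}$. In each step, choose a uniform $i\in S$, apply Lemma~\ref{lem:draw}(b) to $M=\Pi_{S\setminus\{i\}}A$ and its known column $M_i$, and replace $i$ by the index drawn. Reading the new column costs one more matvec.

Under $\mu$, the conditional law of $i$ given $S\setminus\{i\}$ is the distribution $\pi$ of Lemma~\ref{lem:draw}, which $K$ preserves. Hence our chain preserves $\mu$. Since $K_{ij}\ge\pi_j/15$, its transition matrix is $\frac1{15}W+\frac{14}{15}W'$ for a stochastic matrix $W'$ that also preserves $\mu$. By~\eqref{eq:CGM}, convexity, and data processing, each step multiplies the divergence from $\mu$ by at most $1-1/(15k)$. The initial divergence is at most $k\log(2n^2)$. After $\calo(k\log(n/\delta))$ steps, Pinsker's inequality gives total variation distance at most $\delta/2$.
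\end{proof}

\begin{corollary}\label{cor:css}
For $0<\eps\le1$, a TF algorithm with $\calo\big((k\eps^{-1}\log n+\eps^{-2})\log(n/\eps)\big)$ matvecs finds $k$ columns such that, with probability at least $\frac23$,
\[
\|A-A_SA_S^\dagger A\|_F^2\le(1+\eps)(k+1)\,\|A-[A]_k\|_F^2 .
\]
\end{corollary}
\begin{proof}
We have $\E_{S\sim\mu}\|\Pi_SA\|_F^2\le(k+1)\|A-[A]_k\|_F^2$ by~\cite{DRVW}. By Markov's inequality, a sample from $\mu$ meets this bound within a factor $1+\eps/2$ with probability at least $\eps/3$. Among $\calo(1/\eps)$ samples from Theorem~\ref{thm:vs} with $\delta=\eps/6$, one does so with probability at least $0.9$. By~\eqref{eq:hutch}, a single sketch $AG$ with $\calo(\eps^{-2}\log(2/\eps))$ columns estimates all of their squared residuals to relative error $\eps/10$, with probability at least $0.9$. Return the sample with the smallest estimate.
\end{proof}

\section{Local maximum volume}\label{sec:local}
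For $\gamma\ge1$, a set $S$ of size $k$ is a \emph{$\gamma$-local maxvol subset} if $\vol(A_S)>0$ and no exchange of one column multiplies the volume by more than $\gamma$. Positive volume is also assumed in~\cite[Prop.~6.1]{HHT}. Exchanging $i\in S$ for $j\notin S$ multiplies the volume by
\begin{equation}\label{eq:rho}
\rho_{ij}=\|\Pi_{S\setminus\{i\}}a_j\|\,/\,\|\Pi_{S\setminus\{i\}}a_i\| .
\end{equation}
For $j\in S$, the same expression equals $0$ or $1$.

\subsection{Query complexity lower bound}
We hide one large entry in a random vector $b\in\R^N$ with density
\[
f(b)\propto\textstyle\prod_{\ell=1}^N\cos^6b_\ell\quad\text{on }(-\pi/2,\pi/2)^N,
\]
and $f=0$ elsewhere. Put $t_\ell=\tan b_\ell$, so that $\nabla\log f=-6t$. We need to bound the component of $t$ in the query space. For fixed queries this is immediate, and it is the idea behind Zamir's Fisher information inequality~\cite{Zam}. An adaptive algorithm, however, might steer toward coordinates near $\pm\pi/2$, where $t_\ell$ is large. The next lemma shows that this gains at most a constant factor.

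\begin{lemma}\label{lem:fisher}
Let a deterministic, adaptive algorithm make $q$ orthonormal queries to $b\sim f$, and let $P=\sum_{s\le q}x_sx_s^\top$. Then
\[
\E\|Pt\|^2\le q/3,\qquad \E\textstyle\sum_\ell P_{\ell\ell}(1+t_\ell^2)\le2q .
\]
\end{lemma}
\begin{proof}
Set $U=\E\|Pt\|^2$ and $V=\E\sum_\ell P_{\ell\ell}t_\ell^2$. Both are finite because $\E t_\ell^2<\infty$. The function $F=f\,t_\ell$, extended by zero, is continuously differentiable with compact support, and $\nabla F=f\cdot\big((1+t_\ell^2)e_\ell-6t_\ell\,t\big)$. Let $v$ be bounded and as in Lemma~\ref{lem:adaptive}(b). Then $\int F(b+\eps v(b))\,db$ does not depend on $\eps$. Differentiating at $\eps=0$ gives
\begin{equation}\label{eq:stein}
\E\big[v_\ell(1+t_\ell^2)\big]=6\,\E\big[t_\ell\;t^\top v\big].
\end{equation}

First take $v=x_{s\ell}\,x_s$, which is determined by the first $s-1$ responses and is orthogonal to the first $s-1$ queries. Summing~\eqref{eq:stein} over $\ell$ and $s$ yields
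\[
q+V=6U .
\]
Next take $v=P_{\ell\ell}(I-P)e_\ell$, which is determined by the responses and is orthogonal to all of the queries. Summing over $\ell$ and using $0\le P_{\ell\ell}\le1$ yields
\begin{align*}
6V&=\E\sum_\ell P_{\ell\ell}(1-P_{\ell\ell})(1+t_\ell^2)+6\,\E\sum_\ell P_{\ell\ell}\,t_\ell\,(Pt)_\ell\\
&\le(q+V)+3V+3U .
\end{align*}
Together these give $V\le3U$ and then $6U\le q+3U$. Hence $U\le q/3$ and $q+V\le2q$.
\end{proof}

\begin{theorem}\label{thm:local-lower}
Let $\gamma\ge1$. A randomized, adaptive TF algorithm that finds a $\gamma$-local maxvol subset of every rank-$k$ matrix in $\R^{m\times n}$ with probability at least $\frac23$ must use
\[
q\ge\max\big\{k+1,\ n/(3300\,\gamma^2)\big\}
\]
forward matvecs.
\end{theorem}
\begin{proof}
The first bound is Theorem~\ref{thm:span}. For the second, put $N=n-k+1\ge\max\{4,3n/4\}$ and $h=\pi\gamma$, and let
\[
A=\begin{bmatrix}I_{k-1}&0\\0&(b+he_J)^\top\end{bmatrix},
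\]
where $b\sim f$ and $J$ is independent and uniform on $\{1,\dots,N\}$. A set of positive volume consists of the first $k-1$ columns and one other. Since $|b_J+h|>\pi\gamma/2>\gamma|b_\ell|$ for all $\ell$, it is $\gamma$-local only if the other column is the one corresponding to $J$. A query to $A$ can be simulated by one query to $b+he_J$. By averaging over the seed, it suffices to show that a deterministic algorithm with
\[
\eta:=h^2q/N\le1/250
\]
fails to find $J$ with probability greater than $\frac13$.

We first claim that for $b$ in the open cube and every $w\in\R^N$,
\begin{equation}\label{eq:ratio}
\frac{f(b-w)}{f(b)}\ge1-Z(w),\qquad Z(w):=6\,|t^\top w|+18\sum_\ell w_\ell^2(1+t_\ell^2).
\end{equation}
We may assume $Z(w)<1$, so that $r_\ell:=|w_\ell|(1+t_\ell^2)^{1/2}<\frac14$. Then
\[
\frac{\cos(b_\ell-w_\ell)}{\cos b_\ell}=\cos w_\ell+t_\ell\sin w_\ell=1+y_\ell,\qquad |y_\ell-t_\ell w_\ell|\le r_\ell^2,\quad |y_\ell|\le\tfrac54r_\ell .
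\]
In particular, $b-w$ stays in the cube. Moreover, $\log(1+y_\ell)\ge y_\ell-y_\ell^2\ge t_\ell w_\ell-3r_\ell^2$. Summing over $\ell$ shows that the ratio in~\eqref{eq:ratio} is at least $e^{-Z(w)}$, which proves the claim.

Let $E_j\subset\R^N$ be the set of vectors on which the algorithm does not output $j$, and let $P=P(b)$ be its query projector on the input $b$. By Lemma~\ref{lem:adaptive}(b), the substitution $b\mapsto b+h(I-P)e_j$ preserves Lebesgue measure and membership in $E_j$. Therefore
\begin{align*}
\PP\{b+he_j\in E_j\}&=\int_{E_j}f(b-he_j)\,db=\int_{E_j}f\big(b-hP(b)e_j\big)\,db\\
&\ge\PP\{b\in E_j\}-\E Z(hPe_j).
\end{align*}
The last line refers only to the run on $b$, with no planted entry. The average of $\PP\{b\in E_j\}$ over $j$ is at least $1-1/N\ge\frac34$. Since $\sum_j(t^\top Pe_j)^2=\|Pt\|^2$ and $\sum_jP_{\ell j}^2=P_{\ell\ell}$, Lemma~\ref{lem:fisher} and the Cauchy--Schwarz inequality give
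\[
\frac1N\sum_j\E Z(hPe_j)\le6\sqrt{\eta/3}+36\eta<0.37 .
\]
The failure probability thus exceeds $0.38$. A successful algorithm must have $q>N/(250\pi^2\gamma^2)\ge n/(3300\gamma^2)$.
\end{proof}

\subsection{A nearly optimal algorithm}
We now show that Theorem~\ref{thm:local-lower} can be improved by at most logarithmic factors. Local search may make many exchanges, and sketching the whole matrix before each one would multiply the cost by their number. Instead, we sketch blocks of columns separately and replace only the sketch that triggers an exchange. This is a blockwise form of the sketch switching technique of~\cite{BJWY}.

\begin{theorem}\label{thm:local-upper}
For every $\gamma\ge1$, a TF algorithm with $\calo(k\log^2n+\gamma^{-2}n\log n)$ matvecs finds a $\gamma$-local maxvol subset with probability at least $\frac23$.
\end{theorem}
\begin{proof}
If $\gamma<8$, read every column. Otherwise, partition the indices into $\calo(1+n/\gamma^2)$ blocks of size at most $d=\lfloor\gamma^2/64\rfloor$. For each block $I$, store a sketch $A_IG$, where $G$ is a fresh Gaussian matrix with $r=\lceil C\log n\rceil$ columns. Given $A_S$ and $i\in S$, the quantity
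\[
\widetilde e(i,I)=\frac{\|\Pi_{S\setminus\{i\}}A_IG\|_F^2}{r\,\|\Pi_{S\setminus\{i\}}a_i\|^2}
\qquad\text{estimates}\qquad e(i,I)=\sum_{j\in I}\rho_{ij}^2
\]
without further queries. Put $L=\frac k2\log_2(2n)$ and $T=\lceil400L\rceil$. Obtain $S$ from Lemma~\ref{lem:start} with $\delta=0.01$, and repeat the following steps.
\begin{enumerate}[leftmargin=*]
\item Test the pairs $(i,I)$ in a fixed order, stopping at the first with $\widetilde e(i,I)>\gamma^2/2$. We call this a positive test. If there is none, output $S$.
\item Draw indices $j$ from $\Pi_{S\setminus\{i\}}A_I$ by Lemma~\ref{lem:draw}(a), reading $a_j$ each time, until $\rho_{ij}\ge2$.
\item Exchange $i$ for $j$, and replace the sketch of block $I$ by a fresh one.
\end{enumerate}
Abort if step 2 would need more than $T$ draws over the whole run. There are then at most $T$ exchanges, and the number of matvecs is as stated.

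Call a test accurate if $e/2\le\widetilde e\le2e$. We claim that, with probability at least $0.99$, all tests are accurate. Imagine that $T+1$ Gaussian matrices are generated in advance for each block, and fix one of them, $G$. Consider a modified run in which every test that uses $G$ is declared negative without being evaluated. This run is independent of $G$ and contains at most $k(T+1)$ such tests. The true run agrees with it up to the first positive test that uses $G$, after which $G$ is discarded. Hence every true test that uses $G$ belongs to a list of at most $k(T+1)$ tests that is independent of $G$. The claim follows from~\eqref{eq:hutch} and a union bound over at most $nk(T+1)^2$ events, if $C$ is large enough.

An accurate positive test has $e(i,I)>\gamma^2/4\ge16d$. The indices with $\rho_{ij}<2$ contribute at most $4d$ to $e(i,I)$. So each draw from a pair with $e(i,I)>\gamma^2/4$ produces an exchange with conditional probability at least $\frac13\cdot\frac34=\frac14$. Each exchange at least doubles the volume, so at most $L$ exchanges can follow a successful start. The expected number of such draws is then at most $4L$, and the probability that it reaches $T$ is at most $0.01$.

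With probability at least $0.97$, the algorithm therefore stops in step 1 with all tests accurate. At that point $\rho_{ij}^2\le e(i,I)\le2\widetilde e(i,I)\le\gamma^2$ for every $i\in S$, every block $I$, and every $j\in I$.
\end{proof}

\begin{remark}\rm
The term $n/\gamma^2$ is due to the missing transpose. We have $\Pi_{S\setminus\{i\}}=\Pi_S+u_iu_i^\top$ for a known unit vector $u_i\in\col(A_S)$. With access to $A^\top$, one can maintain $A^\top A_S$, which gives every $u_i^\top a_j$. By~\eqref{eq:hutch}, a fresh sketch $A^\top\Pi_SG$ with $\calo(\log n)$ columns then gives every $\rho_{ij}^2$ within a factor of two, with high probability. Starting from Lemma~\ref{lem:start} and exchanging whenever an estimate exceeds $8$ yields a $4$-local maxvol subset in $\calo(k\log^2n)$ two-sided matvecs. The same task needs $\Omega(n)$ forward matvecs.
\end{remark}

\section{Global maximum volume}\label{sec:global}
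We now ask for $S$ with $\vol(A_S)\ge\alpha^{-k}\vol_*(A)$, which allows a loss of $\alpha$ per column. Missing one moderately large column no longer matters, so a hard matrix must hide many of them, in many directions. The squared length of $k$-dimensional isotropic noise fluctuates by only a $k^{-1/2}$ fraction of its mean. This is the source of the factor $\sqrt k$ in both bounds.

\subsection{Query complexity lower bound}
We begin with a single long column.

\begin{lemma}\label{lem:one}
Let $L\ge1$, and multiply a uniformly chosen column $J$ of a $k\times N$ Gaussian matrix by $L$. If a randomized, adaptive algorithm makes $q\ge k$ forward queries and outputs a set $S$ of at most $k$ indices, then
\[
\PP\{J\in S\}\le3\big(qL^2\sqrt k/N\big)^{1/2}.
\]
\end{lemma}
\begin{proof}
We may assume that $q\le N$, that the algorithm is deterministic, and that its queries are orthonormal. Let $\PP_0$ refer to a Gaussian input $G$ and $\PP_j$ to the input with $J=j$. The latter has the law of $G+\xi e_j^\top$ with an independent $\xi\sim\caln(0,(L^2-1)I_k)$.

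Put $\tau=1/(2L^2\sqrt k)$ and fix $j$. Halt the algorithm just before any query that would make $\sum_sx_{sj}^2$ exceed $\tau$. Let $E_j$ be the event that it is halted or that it finishes with $j\in S$. For fixed $\xi$, Lemma~\ref{lem:adaptive}(a) shows that the responses $y_s$ of this truncated run have likelihood ratio
\[
\Lambda_\xi=\exp\Big(\sum_s\big(x_{sj}\,\xi^\top y_s-\tfrac12x_{sj}^2\|\xi\|^2\big)\Big)
\]
with respect to $\PP_0$. The sum is over the executed queries, and $\E_0\Lambda_\xi=1$. Since
\[
\Lambda_\xi\Lambda_{\xi'}=\Lambda_{\xi+\xi'}\exp\big(\xi^\top\xi'\,\textstyle\sum_sx_{sj}^2\big)\le\Lambda_{\xi+\xi'}\,e^{\tau|\xi^\top\xi'|},
\]
taking $\xi'$ to be an independent copy of $\xi$ gives
\[
\E_0(\E_\xi\Lambda_\xi)^2\le2\,\E\,e^{\tau\xi^\top\xi'}=2\big(1-\tau^2(L^2-1)^2\big)^{-k/2}\le2\big(1-\tfrac1{4k}\big)^{-k/2}\le3 .
\]
By the Cauchy--Schwarz inequality, $\PP_j\{j\in S\}\le\PP_j(E_j)\le(3\PP_0(E_j))^{1/2}$.

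In a complete run, $\sum_j\sum_sx_{sj}^2=q$, so at most $q/\tau$ indices $j$ cause a halt. Hence $\sum_j\PP_0(E_j)\le k+q/\tau\le3qL^2\sqrt k$. Averaging over $j$ and using concavity of the square root completes the proof.
\end{proof}

\begin{theorem}\label{thm:global-lower}
Let $\alpha\ge1$. Suppose that a randomized, adaptive TF algorithm finds $S$ with $\vol(A_S)\ge\alpha^{-k}\vol_*(A)$ with probability at least $\frac23$, for every rank-$k$ matrix in $\R^{m\times n}$. Then its number of forward matvecs satisfies
\[
q=\Omega\Big(k+\frac{n}{\beta\sqrt k\,\alpha^2\log^2(2\alpha\beta)}\Big).
\]
\end{theorem}
\begin{proof}
Theorem~\ref{thm:span} gives $q\ge k+1$. Put $L=3\alpha(C_0\beta/c_0)^{1/2}$ and $N=n-k+1$. Form $A$ from a $k\times n$ Gaussian matrix by multiplying the columns at $k$ uniformly random distinct positions $J_1,\dots,J_k$ by $L$.

Condition on the positions and values of all planted columns except $J_i$. The remaining $N$ columns are distributed as in Lemma~\ref{lem:one}, and a query to $A$ can be simulated by one query to them. Therefore
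\[
\PP\{J_i\in S\}\le\delta:=3\big(qL^2\sqrt k/N\big)^{1/2}.
\]
By Markov's inequality, with probability at least $0.9$ the output contains at most $10\delta k$ planted columns.

Suppose that $10\delta\log L\le1$. Apply the upper bound of Lemma~\ref{lem:det} to every $k\times k$ submatrix of the Gaussian matrix, and the lower bound to the planted one. With probability at least $0.88$,
\[
\vol(A_S)\le e^k(C_0\beta k)^{k/2},\qquad \vol_*(A)\ge L^k(c_0k)^{k/2}=(3\alpha)^k(C_0\beta k)^{k/2},
\]
and the algorithm fails. Hence $10\delta\log L>1$, that is, $q>N/(900\sqrt k\,L^2\log^2L)$.
\end{proof}

\subsection{A nearly optimal algorithm}
The algorithm relies on estimating all column norms at once. Subtracting the mean energy of the noise leaves an error proportional to $\sqrt k$.

\begin{lemma}\label{lem:norms}
Let $M\in\R^{k\times n}$ be accessible and let $r\ge C\log n$. With $r+1$ matvecs one can compute $d_1,\dots,d_n$ such that, with probability at least $1-n^{-5}$,
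\[
\big|\,d_j-\|M_j\|^2\,\big|\le\tfrac12\|M_j\|^2+Cr^{-1}\sqrt k\,\|M\|^2\log n\qquad\text{for all }j .
\]
\end{lemma}
\begin{proof}
Let $X\in\R^{n\times r}$ be Gaussian with rows $\xi_j^\top$, and let $g\in\R^n$ be an independent Gaussian vector. Query $MX$ and $Mg$, and set
\[
d_j=\|MX\xi_j\|^2/\|\xi_j\|^4-\|Mg\|^2/\|\xi_j\|^2 .
\]
Fix $j$, and let $M'$ be $M$ with its $j$th column set to zero. Apart from the $j$th, the entries of $g'=X\xi_j/\|\xi_j\|$ are independent standard normal variables. Since $MX\xi_j/\|\xi_j\|^2=M_j+M'g'/\|\xi_j\|$,
\[
d_j-\|M_j\|^2=\frac{2M_j^\top M'g'}{\|\xi_j\|}+\frac{\|M'g'\|^2-\|Mg\|^2}{\|\xi_j\|^2}.
\]
Both $\|M^\top M\|_F$ and $\|M'^\top M'\|_F$ are at most $\sqrt k\,\|M\|^2$, and $0\le\|M\|_F^2-\|M'\|_F^2\le\|M\|^2$. By~\eqref{eq:LM} and the normal tail bound, with probability at least $1-n^{-6}$ we have $\|\xi_j\|^2\ge r/2$ and
\[
|M_j^\top M'g'|\le C\|M_j\|\,\|M\|\sqrt{\log n},\qquad \big|\,\|M'g'\|^2-\|Mg\|^2\,\big|\le C\sqrt k\,\|M\|^2\log n .
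\]
Apply the arithmetic-geometric mean inequality to the first term, and take a union bound over $j$.
\end{proof}

We combine this estimate with three known devices: a Gaussian reduction of the number of rows, as in~\cite{MRWZ}, Clarkson's iterative reweighting~\cite{Cla}, and determinantal rounding in the spirit of~\cite{Nik}.

\begin{theorem}\label{thm:global-upper}
There is an absolute constant $\alpha_0$ such that, for every $\alpha\ge\alpha_0$, a TF algorithm with
\[
\calo\Big(k\log^2n+\frac{\beta\,n\log^2n}{\sqrt k\,\alpha^2}\Big)
\]
matvecs finds $S$ satisfying $\vol(A_S)\ge\alpha^{-k}\vol_*(A)$ with probability at least $\frac23$.
\end{theorem}
\begin{proof}
Put $C_1=4000eC_0/c_0$, $\alpha_0^2=24C_1$, and $\lambda=\alpha^2/(C_1\beta)$. If $\lambda<12$, then $\beta>2$, so $k<\log n$. The stated bound is then at least of order $n$, and we read every column. Assume from now on that $\lambda\ge12$.

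{\bf Step 1: Reduction to $k$ rows.} Let $B=HA$ with a Gaussian $H\in\R^{k\times m}$. This matrix is accessible and almost surely has rank $k$. For each $S$, the quantity $|\det B_S|$ is $\vol(A_S)$ times the modulus of a $k\times k$ Gaussian determinant. Use the upper bound of Lemma~\ref{lem:det} for all $S$, and the lower bound for one maximizer of $\vol(A_S)$. With probability at least $0.98$,
\begin{equation}\label{eq:project}
\frac{\vol(A_S)^2}{\vol_*(A)^2}\ge\Big(\frac{c_0}{C_0\beta}\Big)^k\,\frac{\det(B_S)^2}{\vol_*(B)^2}\qquad\text{for all }S .
\end{equation}

{\bf Step 2: Reweighting.} For a positive probability vector $p\in\R^n$, put
\[
\Sigma(p)=B\diag(p)B^\top,\qquad \ell_j(p)=B_j^\top\Sigma(p)^{-1}B_j,
\]
so that $\sum_jp_j\ell_j(p)=k$. We will find $\bar p$ with $\ell_j(\bar p)\le40\lambda k$ for all $j$. Start with weights $w_j=1$, and perform $R=4\lceil\log_2n\rceil$ rounds. In each round, set
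\[
p_j=\frac{w_j}{2\sum_iw_i}+\frac1{2n}.
\]
By~\eqref{eq:cov}, $\calo(k+\log n)$ matvecs give $\widehat\Sigma$ with $\frac12\Sigma(p)\preceq\widehat\Sigma\preceq2\Sigma(p)$, with probability at least $1-n^{-5}$. The matrix $M=\widehat\Sigma^{-1/2}B$ is accessible and satisfies $\frac12\ell_j(p)\le\|M_j\|^2\le2\ell_j(p)$. Also $\|M\|^2\le4n$, because $BB^\top\preceq2n\Sigma(p)$. Lemma~\ref{lem:norms} with $r=\calo(\log n+n\log n/(\sqrt k\,\lambda))$ therefore gives
\[
\tfrac14\ell_j(p)-\lambda k\le d_j\le3\ell_j(p)+\lambda k\qquad\text{for all }j .
\]
Mark the indices with $d_j>4\lambda k$ and double their weights. This ends the round.

The estimates hold in all rounds with probability at least $1-2Rn^{-5}\ge0.98$. In that case, marked indices have $\ell_j(p)>\lambda k$, and unmarked ones have $\ell_j(p)\le20\lambda k$. The marked indices have $p$-mass at most $1/\lambda$, so they carry at most a fraction $2/\lambda\le\frac16$ of the weight. The final total weight is at most $n(7/6)^R\le2^{R/2}$. Hence each index is unmarked in at least half of the rounds.

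Let $\bar p$ be the average of $p$ over all rounds. For any $j$, the matrix $\Sigma(\bar p)$ dominates half of the average of $\Sigma(p)$ over the rounds in which $j$ is unmarked. The function $\Sigma\mapsto B_j^\top\Sigma^{-1}B_j$ is decreasing and convex, so $\ell_j(\bar p)\le40\lambda k$.

{\bf Step 3: Rounding.} Hadamard's inequality, applied to the columns of $\Sigma(\bar p)^{-1/2}B$, gives
\[
\vol_*(B)^2\le(40\lambda k)^k\det\Sigma(\bar p).
\]
By the Cauchy--Binet formula, volume sampling from $B\diag(\bar p)^{1/2}$ selects $S$ with probability $\det(B_S)^2\prod_{j\in S}\bar p_j/\det\Sigma(\bar p)$. Since $\sum_{|S|=k}\prod_{j\in S}\bar p_j\le1/k!$, the sets with $\det(B_S)^2<0.01\,k!\det\Sigma(\bar p)$ have total probability at most $0.01$. Apply Theorem~\ref{thm:vs} with $\delta=0.01$. With probability at least $0.98$, it returns $S$ with
\[
\frac{\det(B_S)^2}{\vol_*(B)^2}\ge\frac{0.01\,k!}{(40\lambda k)^k}\ge(4000e\lambda)^{-k}.
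\]
By~\eqref{eq:project}, $\vol(A_S)^2\ge(C_1\beta\lambda)^{-k}\vol_*(A)^2=\alpha^{-2k}\vol_*(A)^2$. The total number of matvecs is $\calo(k\log^2n+n\log^2n/(\sqrt k\,\lambda))$.
\end{proof}

For $\alpha_0\le\alpha\le\sqrt n$, both $\beta$ and $\log(2\alpha\beta)$ are $\calo(\log n)$, and for larger $\alpha$ the term $k$ dominates. Theorems~\ref{thm:global-lower} and~\ref{thm:global-upper} therefore agree up to a power of $\log n$ for all $\alpha\ge\alpha_0$.

\section{Conclusions}\label{sec:conclusions}
Column selection problems that look alike from the standpoint of identifiability have very different costs for randomized TF algorithms. Spanning columns take exactly $k+1$ forward matvecs, and columns with essentially the best worst-case Frobenius guarantee take only a polylogarithmic factor more. Local maxvol with a fixed tolerance takes a constant fraction of $n$. Global maxvol with a large constant loss per column takes about $k+n/\sqrt k$.

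Several questions remain. We have not determined the logarithmic factors; in particular, is the factor $\log n$ on $n/\gamma^2$ in Theorem~\ref{thm:local-upper} ever necessary? For $1<\alpha<\alpha_0$, Theorem~\ref{thm:global-lower} applies but Theorem~\ref{thm:global-upper} does not, and the power of $k$ may change as $\alpha$ approaches $1$. Finally, apart from the algorithm of Theorem~\ref{thm:span}, our methods are adaptive. It would be interesting to know which of these rates can be reached with a single batch of forward matvecs.

\end{document}
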